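\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}

\title{MSF and Connectivity with a Single Non-Broadcast Round\\ of the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{range} of a round of the congested clique is the largest number of
different messages that a node sends in this round. A round of range $1$ is a
\emph{broadcast} round. Jurdzi\'nski and Nowicki showed that fast algorithms for
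connected components and minimum spanning forest (MSF) survive when every round has
range $2$. We ask how many rounds need a range above $1$ at all, and we show that
one such round is enough.

We give three algorithms in which messages have $O(\log n)$ bits and every node
learns the whole forest. The first finds the MSF with high probability in four
rounds: one of unrestricted range and three broadcast rounds. With shared randomness
it takes three rounds. The second finds a spanning forest deterministically, also in
one round of unrestricted range and three broadcast rounds. The third finds a
spanning forest with high probability in one round of range $2$ and four broadcast
rounds. Earlier constant-round algorithms rely on Lenzen's routing scheme, a single
call of which takes $16$ unicast rounds. Since one round is known to be insufficient,
the round complexity of MSF with shared randomness is either two or three.
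\end{abstract}

\section{Introduction}

In the congested clique, $n$ nodes work in synchronous rounds, and every node can
send $O(\log n)$ bits to every other node in a round. In the \emph{unicast} variant
these messages are arbitrary. In the \emph{broadcast} variant all messages that a
node sends in a round must be equal. Becker et al.\ \cite{BARR15} connected the two
variants by the \emph{range} $r$, a bound on the number of different messages of a
node in a round.

Jurdzi\'nski and Nowicki \cite{JN17} argued that the decisive step in this hierarchy
is the one from $r=1$ to $r=2$. For connected components they obtained
$O(\log n/\log\log n)$ rounds with range $1$, and $O(\log^* n)$ rounds with range
$2$. Their range-$2$ algorithms use the larger range in every phase, to redistribute
the graph after components have merged. It is thus natural to treat the range as a
resource of individual rounds, and to ask:

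\begin{quote}
\emph{How many times does a fast algorithm for connectivity or minimum spanning
forest have to leave the broadcast model?}
\end{quote}

With a single non-broadcast round, whatever a node learns privately can be passed on
only by telling it to everybody. This excludes routing through intermediate nodes,
on which the known constant-round algorithms are built. Moreover, a constant number
of broadcast rounds publishes only $O(n\log n)$ bits, a constant multiple of the size
of the output. We show that a single non-broadcast round suffices nevertheless. The
resulting algorithms also take fewer rounds than those known for the unrestricted
model.

\subsection{The model}

The nodes are identified with their IDs, $V=[n]=\{1,\ldots,n\}$, and we write
$\ell=\lceil\log_2 n\rceil$. In each round, each node sends a message to every other
node. A round has \emph{range} $r$ if no node sends more than $r$ different messages
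in it. We call it a \emph{broadcast round} if $r=1$, and a \emph{unicast round} if
there is no restriction on $r$. Unless stated otherwise, all messages have
$O(\log n)$ bits in every execution.

Random bits are private, unless we explicitly allow shared randomness. A claim holds
\emph{with high probability} (whp) if, for every fixed $\gamma$, it holds with
probability at least $1-n^{-\gamma}$ for all sufficiently large $n$. Constants hidden
in the $O$-notation may depend on $\gamma$, but the numbers of rounds do not.

\paragraph{Graph problems}
The input is a simple undirected graph $G(V,E,w)$ with weights of $O(\log n)$ bits.
Initially a node knows $n$, its ID, and its incident edges with their weights. We
make the weights distinct by appending the IDs of the endpoints, so the minimum
spanning forest is unique. In the MSF problem every node has to output this forest.
In the connected components problem (CC) all nodes have to output the same spanning
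forest of $G$.

\paragraph{Complexity measures}
We count the rounds, and we record the range of each of them. Following \cite{JN17},
the \emph{total edge capacity} of an algorithm is the sum, over its rounds, of the
largest length of a message in the round. It is $\Omega(\log n)$ for both problems
\cite[Fact~2]{JN17}. Hence every constant-round algorithm with $O(\log n)$-bit
messages has asymptotically optimal capacity.

\subsection{Related work}

The range was introduced and studied in \cite{BARR15,BARR16}, as a bound common to
all rounds. With range $2$ and total edge capacity $O(\log n)$, MSF can be solved
deterministically in $O(\log\log n)$ rounds, and CC can be solved whp in
$O(\log^* n)$ rounds \cite{JN17}. With broadcast rounds only, the best published
bounds that we know of are $O(\log n/\log\log n)$ rounds for CC \cite{JN17} and
$O(\log n)$ rounds for MSF, by Bor\r{u}vka's algorithm.

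In the unicast model, the $O(\log\log n)$ bound of Lotker et al.\ \cite{LPPP03} for
MSF was improved with randomization to $O(\log\log\log n)$ \cite{HPPSS15}, to
$O(\log^* n)$ \cite{GP16} and to $O(1)$ \cite{JN18}. Nowicki \cite{Now21} achieved
$O(1)$ rounds deterministically. Both constant-round algorithms repeatedly call
Lenzen's $16$-round routing scheme \cite{Len13}. Robinson \cite{Rob22} proved that a
one-round unicast algorithm for minimum spanning tree with success probability $3/4$
needs messages of $\Omega(\log^3 n)$ bits, even with shared randomness. He asked
whether two rounds suffice with $O(\log n)$-bit messages, and how the bandwidth
trades off against the number of rounds. The relation between the number of rounds
and the capacity is also raised in \cite{JN17}.

We use several ideas from earlier work. The degree-based contraction of
Lemma~\ref{l:contract} comes from \cite{JN17,JN18}. Replacing parts of a graph by
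their spanning forests is the filtering idea of \cite{LMSV11,Kor16}, and Nowicki
\cite{Now21} combined it with this contraction to leave $O(n)$ edges. Our
deterministic algorithm follows his plan, with a different partition of the edges.
The sampling lemma of Karger, Klein and Tarjan \cite{KKT95} was applied to contracted
graphs in \cite{HPPSS15,FHO22}. Dory et al.\ \cite{DFKL21} build spanners by grouping
edges according to degrees and clustering each group around a hitting set of
neighborhoods. Our MSF algorithm uses a weighted analogue of this clustering.
Finally, Holm et al.\ \cite{HKTZZ19} showed that $k=\Omega(\log n)$ random edges per
node, for a large enough constant factor, leave $O(n/k)$ edges between components in
expectation. Lemma~\ref{l:few} is a statement of this kind for one random edge and
two deterministically chosen edges per node.

\subsection{Our results}

Our main result is a randomized MSF algorithm with four rounds, of which only one is
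not a broadcast round. With shared randomness three rounds suffice. For CC, we can
either make the algorithm deterministic or restrict the single non-broadcast round to
range $2$. The table lists the rounds in their order: B is a broadcast round, U is a
unicast round, and R$_2$ is a round of range $2$.

\begin{center}
\begin{tabular}{lllll}
\hline
Problem & Randomness & Rounds & Total edge capacity & \\
\hline
MSF & private & B\,U\,B\,B & $O(\log n)$ & Theorem~\ref{t:msf}\\
MSF & shared & U\,B\,B & $O(\log n)$ & Corollary~\ref{c:three}\\
MSF & shared & U\,B & $O(\log^2 n)$ & Proposition~\ref{p:two}\\
CC & none & U\,B\,B\,B & $14\lceil\log_2 n\rceil$ & Theorem~\ref{t:det}\\
CC & private & B\,B\,B\,R$_2$\,B & $O(\log n)$ & Theorem~\ref{t:range}\\
\hline
\end{tabular}
\end{center}

The randomized algorithms succeed whp, and they never output a wrong forest: in an
unsuccessful execution all nodes report a failure. Local computation is polynomial.
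For MSF with shared randomness, the necessary capacity is thus $\Omega(\log^3 n)$ for
one round \cite{Rob22}, $O(\log^2 n)$ for two rounds, and $\Theta(\log n)$ from three
rounds on.

The previous constant-round MSF algorithms sort the edges globally and solve about
$\sqrt n$ connectivity instances, one for each weight threshold. We instead classify
an edge by its \emph{rank} in the sorted adjacency lists of its endpoints. If both
endpoints of an edge have $\rho$ lighter edges, then each endpoint can be moved to
one of its $\rho$ lightest neighbors. This turns the edges of rank $\Theta(\rho)$
into a multigraph on $O(n/\rho^{4/5})$ nodes, without knowing any part of the MSF.
The classes can therefore be handled in parallel, and the amounts of data they have
to publish form a geometric series. The contractions themselves would be too
expensive to publish, so the unicast round gives each of them only to the nodes that
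need it.

\section{Graph terminology and tools}

We denote the degree of $v$ by $d(v)$. We write $u\succ v$ if $(d(u),u)$ is
lexicographically larger than $(d(v),v)$. An edge $vu$ with $u\succ v$ is an
\emph{up-edge} of $v$, so each edge is an up-edge of exactly one of its endpoints.
Given a partition $\cC$ of $V$, we denote by $C^v$ the part containing $v$.

Suppose that all nodes of a set $R$ know the same string of $b$ bits, and that $R$
and $b$ are known to everybody. Then the string can be published in one broadcast
round, each node of $R$ sending a piece of at most $\lceil b/|R|\rceil$ bits. This is
the \emph{global broadcast} of \cite{JN17}.

\subsection{Contraction by degrees}

Assume that all degrees are known to all nodes. The procedure \textsc{Contract}
consists of two broadcast rounds. First, every non-isolated node $v$ announces its
$\succ$-largest neighbor $h(v)$. Second, every node $v$ which has a neighbor $u$ with
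$h(u)\ne v$ announces the smallest such $u$. A node with nothing to announce sends
its own ID. Let $\cC$ be the partition into components with respect to the announced
edges, and let $m_t$ be the number of components of $\cC$ with more than $t$ nodes.
The first claim below is from \cite{JN17,JN18}, in the form of
\cite[Lemma~4.2]{Now21}.

\begin{lemma}\label{l:contract}
Every node $v$ satisfies $|C^v|>d(v)$. Hence both endpoints of an up-edge of $v$ lie
in components with more than $d(v)$ nodes. Moreover,
\[
\sum_{t\ge1}m_t\le n\qquad\text{and}\qquad\sum_{i\ge0}2^i m_{2^i}\le 2n .
\]
\end{lemma}

\begin{proof}
Let $z$ be the $\succ$-largest node of $C^v$. If $z$ announced a node $u$ in the
second round, then $h(u)\succ z$ and $h(u)\in C^v$, a contradiction. So $h(u)=z$ for
every neighbor $u$ of $z$, and $|C^v|>d(z)\ge d(v)$. A component $C$ contributes
$|C|-1$ to the first sum and less than $2|C|$ to the second one.
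\end{proof}

\subsection{Sampling}

We use the following standard forms of the Chernoff bounds and of the bounded
differences inequality \cite{McD89}.

\begin{fact}\label{f:tails}
\begin{enumerate}[label=(\alph*),noitemsep,topsep=0pt]
\item Let $X$ be a sum of independent $0/1$ variables. If $\Ex X\le\mu$, then
$\Pr[X\ge2\mu]\le e^{-\mu/3}$ and $\Pr[X\ge a]\le(e\mu/a)^a$ for $a>0$.
If $\Ex X\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\item Let $X$ be a function of at most $n$ independent variables, each of which can
change $X$ by at most $b$. Then $\Pr[X\ge\Ex X+a]\le\exp(-2a^2/(nb^2))$ for $a>0$.
\end{enumerate}
\end{fact}

Consider a multigraph with linearly ordered edges and a set $Y$ of its edges. An edge
is \emph{$Y$-light} if its ends are not connected by the edges of $Y$ that precede
it. In particular, a loop is never $Y$-light. The next lemma is the sampling lemma of
\cite{KKT95}, with the same proof, except that some edges may be excluded from the
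sample.

\begin{lemma}\label{l:kkt}
In a multigraph with at most $M$ nodes and linearly ordered edges, mark each edge
independently with probability $p$. Let each edge be declared \emph{open} or not, by
a rule that depends only on the marks of the preceding edges. Let $Y$ be the set of
open marked edges. With probability at least $1-e^{-M/4}$, at most
$\lceil 2M/p\rceil$ edges are both open and $Y$-light.
\end{lemma}

\begin{proof}
Reveal the marks in the order of the edges. Whether an edge is open and $Y$-light is
known before its mark is revealed. So the marks of such edges can be read from an
infinite sequence of independent coins with success probability $p$. The successes
give edges that form a forest, hence there are fewer than $M$ of them. If more than
$\lceil2M/p\rceil$ coins are read, then the first $\lceil2M/p\rceil$ coins contain
fewer than $M$ successes. By Fact~\ref{f:tails}(a), this has probability at most
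$e^{-M/4}$.
\end{proof}

\section{Deterministic algorithm for connected components}

We start with the simplest of our algorithms. Suppose that $G$ is $d$-regular. Split
the nodes into $d$ teams of about $n/d$ nodes, and let every node send its $t$th edge
to all members of the $t$th team. This takes one unicast round. After
\textsc{Contract} there are fewer than $n/d$ components. So each team can replace its
$n$ edges by a forest on these components, and it has enough members to publish this
forest in one broadcast round.

In a general graph we do this for all degrees at once. A node $v$ has \emph{level}
$i$ if $2^i\le d(v)<2^{i+1}$, so the levels are $0,\ldots,\ell-1$. For each level $i$
and each $0\le t<2^i$ we define the team
\[
R_{i,t}=\{j\in[n]: j\equiv t \pmod{2^i}\}.
\]
Every node $v$ numbers its neighbors by $0,\ldots,d(v)-1$. Let $E_{i,t}$ consist of
the up-edges $vu$ of the nodes $v$ of level $i$ for which the number of $u$ at $v$ is
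congruent to $t$ modulo $2^i$.

\begin{algorithm}[h]
\caption{DeterministicCC}\label{a:det}
\begin{algorithmic}[1]
\State \textbf{Round 1 (unicast):} each node $v$ sends $d(v)$ to every node $j$; if
$v$ has level $i$, it adds those of its neighbors whose numbers are congruent to $j$
modulo $2^i$
\State \textbf{Rounds 2, 3 (broadcast):} \textsc{Contract} determines $\cC$
\State the members of $R_{i,t}$ scan $E_{i,t}$ in lexicographic order and greedily
select a maximal subset $F_{i,t}$ which is a forest on the components of $\cC$
\State \textbf{Round 4 (broadcast):} each team $R_{i,t}$ publishes $F_{i,t}$ by
global broadcast
\State output the lexicographically first spanning forest of the edges published in
Rounds 2--4
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:det}
Algorithm~\ref{a:det} solves CC deterministically in one unicast round followed by
three broadcast rounds, with total edge capacity at most $14\lceil\log_2 n\rceil$.
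\end{theorem}

\begin{proof}
\textbf{Correctness.}
After Round~1 all degrees are known to all nodes, and every member of $R_{i,t}$ knows
$E_{i,t}$. So all members of the team compute the same forest $F_{i,t}$. Every edge
of $G$ belongs to some $E_{i,t}$. By the maximality of $F_{i,t}$, its endpoints are
connected by edges of $F_{i,t}$ and edges announced in \textsc{Contract}. Thus the
published edges form a subgraph with the same components as $G$.

\textbf{Capacity.}
A message of Round~1 contains a degree and at most two IDs, that is, at most $3\ell$
bits. Rounds 2 and 3 take $\ell$ bits each. By Lemma~\ref{l:contract}, the edges of
$E_{i,t}$ touch only components with more than $2^i$ nodes, so
$|F_{i,t}|\le m_{2^i}$. We pad $F_{i,t}$ with dummy loops to a string of exactly
$2\ell m_{2^i}$ bits, a length known to everybody. Since $2^i<n$, we have
$|R_{i,t}|\ge\lfloor n/2^i\rfloor\ge n/2^{i+1}$. A node belongs to one team for each
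level. Therefore its message in Round~4 has at most
\[
\sum_{i=0}^{\ell-1}\left\lceil\frac{2\ell\, m_{2^i}\,2^{i+1}}{n}\right\rceil
\le \ell+\frac{4\ell}{n}\sum_{i\ge0}2^i m_{2^i}\le 9\ell
\]
bits.
\end{proof}

\section{Randomized algorithm for minimum spanning forest}

The procedure \textsc{Contract} ignores weights, so MSF needs a different
contraction. We first describe this contraction and show that it leaves few nodes.
Then we reduce the number of edges by sampling. Finally, we implement both steps in
four rounds, and we show how shared randomness reduces this number.

\subsection{Ranks and meta-graphs}

Let $\rank_v(e)=k$ if $e$ is the $k$th lightest edge at $v$. The \emph{rank} of
$e=vu$ is $\min\{\rank_v(e),\rank_u(e)\}$. A \emph{scale} is a number $\rho=32^i<n$,
where $i\ge0$ is an integer. Every edge has rank $1$, or it has rank in
$(\rho,32\rho]$ for exactly one scale $\rho$. For a scale $\rho=32^i$ we write
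\[
x=\rho^{1/5}=2^i .
\]
Note that $n/x^4>n^{1/5}$. In this and the next two subsections we fix a scale
$\rho$, and all objects refer to this scale.

A node $v$ is \emph{large} if $d(v)>\rho$. For a large node $v$, let $N(v)$ be the
set of the other endpoints of its $\rho$ lightest edges, and let $\tau(v)$ be the
weight of the heaviest of these edges. For the other nodes we put $\tau(v)=\infty$.

An \emph{arc} is an ordered pair $(v,u)$ such that $vu\in E$ and
$\rho<\rank_v(vu)\le32\rho$. Its \emph{tail} is $v$ and its weight is $w(vu)$. The
arc is \emph{proper} if also $\rank_u(vu)>\rho$, that is, if $w(vu)>\tau(u)$. An edge
of rank in $(\rho,32\rho]$ gives one or two arcs, and these arcs are proper. We order
the arcs by weight, breaking ties by the tail.

A \emph{center map} assigns to each large node $v$ a \emph{center} $c(v)\in N(v)$. It
defines a \emph{meta-graph}, whose nodes are the centers and whose edges are the
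arcs. A proper arc $(v,u)$ joins $c(v)$ and $c(u)$. Any other arc $(v,u)$ is a loop
at $c(v)$. Lightness of arcs always refers to this multigraph.

The edges $v\,c(v)$ need not belong to the MSF. The following lemma shows that this
does no harm.

\begin{lemma}\label{l:safe}
Let $e$ be an edge of the MSF of $G$ with rank in $(\rho,32\rho]$, and let $a$ be the
first of its arcs. Then $a$ is $Y$-light for every center map and every set $Y$ of
arcs.
\end{lemma}

\begin{proof}
Let $a=(v,u)$, and suppose that $c(v)$ and $c(u)$ are joined in the meta-graph by a
path $P$, possibly empty, of arcs preceding $a$. The arcs of $P$ are not loops, so
they are proper. By the choice of $a$, they are strictly lighter than $e$.

Let $z\in V$ be an endpoint of $a$ or of an arc of $P$. The corresponding edge of $G$
has rank greater than $\rho$ at $z$ and weight at most $w(e)$. Hence
\[
w(z\,c(z))\le\tau(z)<w(e).
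\]
Replace each arc $(y,z)$ of $P$ by the walk $c(y),y,z,c(z)$ or by its reverse, and add
the edges $v\,c(v)$ and $c(u)\,u$. We obtain a walk from $v$ to $u$ in $G$ whose
edges are all lighter than $e$. This is impossible for an edge of the MSF.
\end{proof}

\subsection{Choosing few centers}

Let $S$ contain every node independently with probability $x^{-4}$. It is natural to
take $c(v)$ from $N(v)\cap S$. However, for a small scale the sets $N(v)$ may overlap
so much that $S$ misses many of them with noticeable probability. For this reason
each node proposes several candidates.

The \emph{list} $Q(v)$ of a large node $v$ consists of eight independent uniformly
random elements of $N(v)$, together with the smallest element of $N(v)\cap S$ if this
set is not empty. The lists determine a center map as follows. Scan the large nodes
by increasing ID, and select a list whenever it is disjoint from all lists selected
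before. The union $U$ of the selected lists meets every list, and we put
$c(v)=\min(Q(v)\cap U)$.

\begin{lemma}\label{l:centers}
The number of centers is $O(n/x^4)$ whp.
\end{lemma}

\begin{proof}
The selected lists are disjoint and have at most nine elements each. So $|U|\le9|Z|$
for every set $Z$ that meets all lists, and it is enough to find such a set of size
$O(n/x^4)$.

Call a node \emph{popular} if it belongs to $N(v)$ for at least $x^9$ large nodes
$v$. There are at most $n\rho/x^9=n/x^4$ popular nodes. Also $|S|\le2n/x^4$ whp, by
Fact~\ref{f:tails}(a) and $n/x^4>n^{1/5}$. We put $S$ and the popular nodes into $Z$,
and we add one element of each list which they miss. It remains to count these lists.

First consider the nodes $v$ for which $N(v)$ has fewer than $x^{9/2}$ unpopular
elements. All eight random elements of $Q(v)$ are unpopular with probability at most
$(x^{9/2}/\rho)^8=x^{-4}$, independently for different $v$. So this happens for at
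most $2n/x^4$ of these nodes whp.

Now consider the remaining large nodes. Let $X$ be the number of those $v$ among them
for which $S$ contains no unpopular element of $N(v)$. The lists of the others meet
$S$. A node is counted in $X$ with probability at most
$(1-x^{-4})^{x^{9/2}}\le e^{-\sqrt x}\le 8!/x^4$. If $x>n^{1/30}$, then $X=0$ whp by
the union bound. Let $x\le n^{1/30}$. The variable $X$ depends only on which
unpopular nodes belong to $S$, and each of these nodes can change $X$ by at most
$x^9$. By Fact~\ref{f:tails}(b),
\[
\Pr\left[X\ge\Ex X+n/x^4\right]\le\exp(-2n/x^{26})\le\exp(-2n^{2/15}).
\]
Thus $X=O(n/x^4)$ whp.
\end{proof}

\subsection{Reducing the number of arcs}

The meta-graph may have $\Theta(nx^5)$ arcs. We reduce this number to $O(n/x)$ with
two samples. The first sample has at most three arcs per tail, so a node can include
its part of this sample in each of its messages.

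Every arc gets a \emph{first mark} with probability $x^{-6}$ and a \emph{second mark}
with probability $x^{-3}$. The marks are chosen by the tail, independently of each
other and of the lists. An arc is \emph{open} if fewer than three preceding arcs with
the same tail have a first mark. We define:
\begin{itemize}[noitemsep]
\item $Y_1$, the set of open arcs with a first mark;
\item $L_1$, the set of $Y_1$-light arcs;
\item $Y_2$, the set of arcs of $L_1$ with a second mark;
\item $L_2$, the set of $Y_2$-light arcs of $L_1$.
\end{itemize}
By Lemma~\ref{l:safe}, the set $L_2$ always contains an arc of every MSF edge with
rank in $(\rho,32\rho]$.

\begin{lemma}\label{l:sizes}
There is a constant $K$, the same for all scales, such that $|Y_2|\le Kn/x$ and
$|L_2|\le Kn/x$ whp.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:centers} we may fix a center map with at most $M$ centers, where
$M=\Theta(n/x^4)$ and $M\ge n^{1/5}$. By Lemma~\ref{l:kkt}, whp $L_1$ contains at
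most $\lceil2Mx^6\rceil=O(nx^2)$ open arcs.

If an arc is not open, then its tail has at least three arcs with a first mark. This
happens for a given tail with probability at most $(32\rho\,x^{-6})^3=(32/x)^3$,
independently for different tails. So whp there are $O(n/x^3)$ such tails, and they
have $O(n\rho/x^3)=O(nx^2)$ arcs altogether. Hence $|L_1|=O(nx^2)$ whp.

Fix such a set $L_1$. The second marks are independent of it, so
Fact~\ref{f:tails}(a) gives $|Y_2|=O(n/x)$ whp. Finally, apply Lemma~\ref{l:kkt} to
the arcs of $L_1$ and their second marks, with no arc excluded. It gives
$|L_2|\le\lceil2Mx^3\rceil=O(n/x)$ whp.
\end{proof}

\subsection{Minimum spanning forest in four rounds}

Over all scales, the sets $Y_2$ and $L_2$ contain $O(n)$ arcs. Their tails cannot
simply broadcast them, since these arcs may be concentrated at a few nodes. We
therefore deal all arcs to teams in advance, before it is known which arcs will be
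needed.

For each scale $\rho$ we create $32\rho$ \emph{teams}, numbered modulo $32\rho$. Each
of them has
\[
q=\lceil n/x^{11/2}\rceil
\]
\emph{seats}. The total number of seats is at most
$\sum_\rho(32\rho+32n/\sqrt x)=O(n)$, because both terms form geometric series. We
fix an assignment of seats to nodes in which every node holds $O(1)$ seats. A node
receives and sends messages on behalf of all its seats.

For each scale, every node $v$ chooses an independent uniformly random \emph{shift}
$s_v$ modulo $32\rho$. The arc $(v,u)$ is \emph{dealt} to the team with number
$\rank_v(vu)+s_v$. Thus a team gets at most one arc from each tail.

All seats of a team receive the same messages. To \emph{publish} a set of its arcs,
the team sorts them and divides them among its seats, at most $\kappa$ arcs per seat.
Here $\kappa$ is a constant fixed below. The seats broadcast these arcs with their
weights. If the set has more than $\kappa q$ arcs, the seats broadcast a failure
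signal instead, and all nodes report a failure.

\begin{algorithm}[h]
\caption{RankMSF\hfill(all scales are handled simultaneously)}\label{a:msf}
\begin{algorithmic}[1]
\State \textbf{Round 1 (broadcast):} for each scale, each node decides whether it
belongs to $S$ and announces this bit
\State each node chooses its list, the marks of its arcs and its shift, for each
scale
\State \textbf{Round 2 (unicast):} each node $v$ sends to every seat the following
data of the seat's scale:
\Statex \qquad (i) $\tau(v)$, the list $Q(v)$, and the arcs of $Y_1$ with tail $v$,
with their weights;
\Statex \qquad (ii) the arc of $v$ dealt to the seat's team, if any, with its weight
and second mark
\State each seat computes the center map and the set $Y_1$ of its scale
\State \textbf{Round 3 (broadcast):} each team publishes its arcs that belong to
$Y_2$
\State \textbf{Round 4 (broadcast):} each team publishes its arcs that belong to
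$L_2$; each non-isolated node also announces its lightest edge and its weight
\State output the MSF of the edges announced in Round 4
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:msf}
Algorithm~\ref{a:msf} solves MSF whp in four rounds with $O(\log n)$-bit messages and
private randomness. The second round is a unicast round, and the other three are
broadcast rounds. If no failure is reported, the output is correct.
\end{theorem}

\begin{proof}
\textbf{Implementation and capacity.}
There are $O(\log n)$ scales, so Round~1 uses $O(\log n)$ bits. Afterwards all nodes
know the sets $S$, and they can form their lists. In Round~2 a node sends $O(1)$ IDs
and weights to each seat, and a recipient holds $O(1)$ seats. In Rounds 3 and 4 a
node broadcasts $O(\kappa)$ edges. So all messages have $O(\log n)$ bits.

Part (i) of the messages is the same for all seats of a scale. These seats therefore
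compute the same center map, and they know $Y_1$ and all values $\tau(v)$. Given an
arc and its weight, a seat can tell whether the arc is proper and find its ends in
the meta-graph. Thus after Round~2 it knows which arcs of its team belong to $L_1$
and to $Y_2$. After Round~3 it knows the whole set $Y_2$, and so it knows which arcs
of its team belong to $L_2$.

\textbf{Correctness.}
Assume that no failure is reported. All edges of rank $1$ are announced in Round~4.
Every other edge of the MSF has an arc in the set $L_2$ of its scale, by
Lemma~\ref{l:safe}. So the announced edges form a subgraph of $G$ that contains the
MSF of $G$, and this subgraph has the same MSF as $G$.

\textbf{Probability of failure.}
The sets $Y_2$ and $L_2$ do not depend on the shifts. Fix all other random choices so
that the bounds of Lemma~\ref{l:sizes} hold for every scale, which is the case whp.
Consider a team of scale $\rho$, and let $W$ be $Y_2$ or $L_2$. The number of arcs of
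$W$ dealt to this team is a sum of independent $0/1$ variables, one for each tail.
Its expectation is
\[
\frac{|W|}{32\rho}\le\frac{Kn}{x^6}\le\frac{Kq}{\sqrt x}.
\]
Let $\kappa\ge2eK$ be an integer. By Fact~\ref{f:tails}(a), the team gets more than
$\kappa q$ arcs of $W$ with probability at most $(2\sqrt x)^{-\kappa q}$. If
$x\le n^{1/11}$, then $q\ge\sqrt n$ and this probability is at most $2^{-\sqrt n}$.
Otherwise it is at most $n^{-\kappa/22}$. There are $O(n)$ teams, so for a large
enough constant $\kappa$ no failure occurs whp.
\end{proof}

\subsection{Reduction of the number of rounds}

Round~1 serves only to agree on the random sets $S$. If the nodes share random bits,
it can be omitted. Together with the one-round lower bound of \cite{Rob22}, this
gives the following.

\begin{corollary}\label{c:three}
With shared randomness and $O(\log n)$-bit messages, MSF can be solved whp in one
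unicast round followed by two broadcast rounds. Hence the smallest number of rounds
needed to solve MSF whp in the unicast congested clique with shared randomness and
$O(\log n)$-bit messages is two or three.
\end{corollary}

With longer messages the second sample is not needed either.

\begin{proposition}\label{p:two}
With shared randomness and $O(\log^2 n)$-bit messages, MSF can be solved whp in one
unicast round followed by one broadcast round.
\end{proposition}

\begin{proof}
We change the parameters of Algorithm~\ref{a:msf}. Let $\kappa$ be a large constant.
For a scale $\rho$, put $p=\min\{1,\kappa\ell/\rho\}$ and note that
$pn\ge\kappa\ell$ for large $n$. The set $S$ contains each node with probability $p$.
A large node $v$ takes as $c(v)$ the smallest element of $N(v)\cap S$, or the
smallest element of $N(v)$ if the intersection is empty. The intersection is empty
with probability at most $e^{-\kappa\ell}$. So whp all centers lie in $S$, and there
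are at most $M=2pn$ of them.

Each arc is marked with probability $p$. It is open if fewer than $64\kappa\ell$
preceding arcs with the same tail are marked. A tail has at most $32\kappa\ell$
marked arcs in expectation, so whp all arcs are open. Let $Y$ be the set of open
marked arcs. By Lemma~\ref{l:kkt}, whp at most $2M/p=4n$ arcs are $Y$-light.

Each of the $32\rho$ teams now has $q=\lceil n/(\rho\ell)\rceil$ seats. There are at
most $\ell$ scales, so the total number of seats is still $O(n)$. In the unicast
round, $v$ sends to each seat the values $\tau(v)$ and $c(v)$, its $O(\ell)$ arcs of
$Y$, and its arc dealt to the seat's team. In the broadcast round, each node
announces its lightest edge, and each team publishes its $Y$-light arcs, at most
$\kappa\ell$ per seat. All messages have $O(\log^2n)$ bits.

Fix all random choices except the shifts so that at most $4n$ arcs of each scale are
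$Y$-light. A team then gets at most $4n/(32\rho)\le q\ell$ of them in expectation. It
gets more than $\kappa q\ell$ of them with probability at most
$(e/\kappa)^{\kappa\ell}$. So whp no failure occurs. In the absence of a failure, the
announced edges contain the MSF by Lemma~\ref{l:safe}.
\end{proof}

\section{Connected components with one round of range 2}

The unicast rounds above may have range $\Theta(n)$. In a round of range $2$, the
message of a node is one of only two strings, so the node cannot deal different edges
to many different teams. It can still spread a long string over the network, one bit
per recipient, as in the local broadcast of \cite{JN17}. We show that for CC this is
all that is needed. Three broadcast rounds leave few edges between components, and
the round of range $2$ balances the work of publishing them.

\subsection{Few edges between components}

In addition to executing \textsc{Contract}, let every non-isolated node $v$ announce
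an independent uniformly random neighbor $\xi(v)$. Let $\cD$ be the partition into
components with respect to the edges of \textsc{Contract} and the edges $v\,\xi(v)$.
A node $v$ is \emph{low} if $d(v)\le n/\ell$. For a low node $v$, let $X_v$ be the
set of its up-edges that join different components of $\cD$. For the other nodes we
put $X_v=\emptyset$.

\begin{lemma}\label{l:few}
For every $\gamma>0$, we have $\sum_v|X_v|\le2(\gamma+1)n$ with probability at least
$1-n^{-\gamma}$.
\end{lemma}

\begin{proof}
Start from the partition $\cC$ given by \textsc{Contract}, which does not depend on
the random choices. Process the non-isolated low nodes one by one. When $v$ is
processed, let $y_v$ be the number of its up-edges that join different current
components. Now reveal $\xi(v)$. If $v\,\xi(v)$ is one of these $y_v$ edges, call $v$
\emph{successful} and merge the two components. The current partition always refines
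$\cD$, so $|X_v|\le y_v$.

The edges of the successful nodes form a forest on the components of $\cC$. By
Lemma~\ref{l:contract}, the edges of the successful nodes of degree at least $t$
touch only the $m_t$ components with more than $t$ nodes. Hence there are at most
$m_t$ such edges, and in every execution
\begin{equation}\label{e:success}
\sum_{v\text{ successful}}d(v)\le\sum_{t\ge1}m_t\le n .
\end{equation}

Put $Z_v=d(v)\ell/n$ if $v$ is successful, and $Z_v=0$ otherwise. Then $Z_v\in[0,1]$
because $v$ is low, and $\sum_vZ_v\le\ell$ by \eqref{e:success}. Conditioned on the
earlier choices, $v$ is successful with probability $y_v/d(v)$, so the conditional
expectation of $Z_v$ is $y_v\ell/n$. Since $e^{-z}\le1-z/2$ for $z\in[0,1]$, the
conditional expectation of $e^{-Z_v}$ is at most $\exp(-y_v\ell/(2n))$. By induction
over the processed nodes,
\[
\Ex\exp\Big(\sum_v\Big(\frac{y_v\ell}{2n}-Z_v\Big)\Big)\le1,
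\qquad\text{and so}\qquad
\Ex\exp\Big(\frac{\ell}{2n}\sum_vy_v\Big)\le e^{\ell}.
\]
By Markov's inequality, $\sum_vy_v\ge2(\gamma+1)n$ has probability at most
$e^{-\gamma\ell}\le n^{-\gamma}$.
\end{proof}

\subsection{Range efficient algorithm}

A node $v$ writes the other endpoints of the edges of $X_v$ as a string $\sigma_v$ of
$\ell|X_v|\le n$ bits, with positions numbered from $0$. It chooses an independent
uniformly random offset $o_v$ modulo $n$. The \emph{relay} of position $k$ of
$\sigma_v$ is the node $j\equiv o_v+k\pmod n$. Thus a node is the relay of at most
one bit of $\sigma_v$.

The up-edges of the nodes that are not low are treated separately. Call a component
of $\cD$ \emph{big} if it has more than $n/\ell$ nodes. There are fewer than $\ell$
big components. The \emph{header} of $v$ consists of $|X_v|$, the offset $o_v$, and
one bit for each big component, telling whether $v$ has a neighbor in it. So a header
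has $O(\log n)$ bits. In Algorithm~\ref{a:range}, $\kappa$ is again a large constant.

\begin{algorithm}[h]
\caption{RangeTwoCC}\label{a:range}
\begin{algorithmic}[1]
\State \textbf{Round 1 (broadcast):} each node $v$ announces $d(v)$ and $\xi(v)$
\State \textbf{Rounds 2, 3 (broadcast):} \textsc{Contract}; then all nodes compute
$\cD$
\State \textbf{Round 4 (range 2):} each node $v$ sends to every node $j$ its header
and the bit of $\sigma_v$ whose relay is $j$ (or $0$ if there is no such bit)
\State \textbf{if} some node is the relay of more than $\kappa\ell$ bits
\textbf{then} report a failure
\State all nodes fix the same rooted spanning forest of the adjacency graph of the
big components
\State \textbf{Round 5 (broadcast):} each node announces the bits of which it is the
relay, ordered by sender; in each non-root big component, the smallest node with a
neighbor in the parent component also announces such a neighbor
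\State output the lexicographically first spanning forest of all published edges
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:range}
Algorithm~\ref{a:range} solves CC whp in five rounds with $O(\log n)$-bit messages
and private randomness. The fourth round has range $2$, and the other four are
broadcast rounds. If no failure is reported, the output is correct.
\end{theorem}

\begin{proof}
\textbf{Range and capacity.}
The messages of a node in Round~4 differ only in their last bit, so this round has
range $2$. All messages have $O(\kappa\ell)$ bits. From the headers, every node knows
the relay of every position of every string $\sigma_v$. It also knows which nodes
have neighbors in which big components. So all nodes agree on whether a failure
occurs, on the forest of big components, and on the meaning of each bit of Round~5.

\textbf{Correctness.}
Assume that no failure is reported. Then all nodes recover all sets $X_v$. Consider
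an up-edge of a node $v$. If it lies inside a component of $\cD$, its endpoints are
connected by edges published in Rounds 1--3. If it joins two components and $v$ is
low, it belongs to $X_v$. If $v$ is not low, then by Lemma~\ref{l:contract} both its
endpoints lie in big components. These components are adjacent, so the published
edges connect them. Thus the published edges form a subgraph with the same components
as $G$.

\textbf{Probability of failure.}
By Lemma~\ref{l:few}, whp $\sum_v|X_v|\le Kn$ for a constant $K$. Fix such sets
$X_v$. The number of bits with a given relay is a sum of independent $0/1$ variables,
one for each offset, and its expectation is $\sum_v\ell|X_v|/n\le K\ell$. For
$\kappa\ge2eK$ it exceeds $\kappa\ell$ with probability at most
$2^{-\kappa\ell}\le n^{-\kappa}$. The union bound over the $n$ relays completes the
proof.
\end{proof}

\section{Conclusions}

A single non-broadcast round is enough to solve CC and MSF in a constant number of
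rounds with optimal total edge capacity. For CC, the algorithm can be deterministic,
or the range of this round can be $2$. We do not know whether both can be achieved
together, or whether either can be achieved for MSF. We also prove no lower bound for
algorithms that use only broadcast rounds. Finally, Robinson's question whether MSF
can be solved in two rounds with $O(\log n)$-bit messages remains open. With shared
randomness, Corollary~\ref{c:three} misses this goal by one round, and
Proposition~\ref{p:two} misses it by a factor of $\log n$ in the length of messages.

\begin{thebibliography}{99}

\bibitem{BARR15}
F.~Becker, A.~Fern\'andez Anta, I.~Rapaport, and E.~R\'emila.
Brief announcement: A hierarchy of congested clique models, from broadcast to
unicast. In \emph{PODC}, 2015.

\bibitem{BARR16}
F.~Becker, A.~Fern\'andez Anta, I.~Rapaport, and E.~R\'emila.
The effect of range and bandwidth on the round complexity in the congested clique
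model. In \emph{COCOON}, 2016.

\bibitem{DFKL21}
M.~Dory, O.~Fischer, S.~Khoury, and D.~Leitersdorf.
Constant-round spanners and shortest paths in congested clique and MPC.
In \emph{PODC}, 2021.

\bibitem{FHO22}
O.~Fischer, A.~Horowitz, and R.~Oshman.
Massively parallel computation in a heterogeneous regime.
In \emph{PODC}, 2022. arXiv:2302.14692.

\bibitem{GP16}
M.~Ghaffari and M.~Parter.
MST in log-star rounds of congested clique. In \emph{PODC}, 2016.

\bibitem{HPPSS15}
J.~W. Hegeman, G.~Pandurangan, S.~V. Pemmaraju, V.~B. Sardeshmukh, and
M.~Scquizzato.
Toward optimal bounds in the congested clique: Graph connectivity and MST.
In \emph{PODC}, 2015.

\bibitem{HKTZZ19}
J.~Holm, V.~King, M.~Thorup, O.~Zamir, and U.~Zwick.
Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges.
In \emph{FOCS}, 2019. arXiv:1909.11147.

\bibitem{JN17}
T.~Jurdzi\'nski and K.~Nowicki.
MSF and connectivity in limited variants of the congested clique.
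arXiv:1703.02743, 2017.

\bibitem{JN18}
T.~Jurdzi\'nski and K.~Nowicki.
MST in $O(1)$ rounds of congested clique.
In \emph{SODA}, 2018. arXiv:1707.08484.

\bibitem{KKT95}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan.
A randomized linear-time algorithm to find minimum spanning trees.
\emph{J. ACM}, 42(2):321--328, 1995.

\bibitem{Kor16}
J.~H. Korhonen.
Deterministic MST sparsification in the congested clique.
arXiv:1605.02022, 2016.

\bibitem{LMSV11}
S.~Lattanzi, B.~Moseley, S.~Suri, and S.~Vassilvitskii.
Filtering: A method for solving graph problems in MapReduce.
In \emph{SPAA}, 2011.

\bibitem{Len13}
C.~Lenzen.
Optimal deterministic routing and sorting on the congested clique.
In \emph{PODC}, 2013.

\bibitem{LPPP03}
Z.~Lotker, E.~Pavlov, B.~Patt-Shamir, and D.~Peleg.
MST construction in $O(\log\log n)$ communication rounds. In \emph{SPAA}, 2003.

\bibitem{McD89}
C.~McDiarmid.
On the method of bounded differences.
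In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Now21}
K.~Nowicki.
A deterministic algorithm for the MST problem in constant rounds of congested clique.
In \emph{STOC}, 2021. arXiv:1912.04239.

\bibitem{Rob22}
P.~Robinson.
What can we compute in a single round of the congested clique?
arXiv:2210.02638, 2022.

\end{thebibliography}

\end{document}
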